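\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\bm{A}}
\newcommand{\cD}{\bm{D}}

\title{A tight envy bound for deterministic truthful and efficient allocation of binary indivisible goods and a piecewise uniform cake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms that allocate $m$ indivisible goods together with a cake. Every agent values each indivisible good at $0$ or $1$ and has density $0$ or $1$ on the cake. When only one kind of good is present, maximizing the Nash welfare is known to give a truthful and Pareto optimal (PO) mechanism that is envy-free for the cake and envy-free up to one good for indivisible goods. We show that these two results have no common generalization. With three indivisible goods, $14$ agents and a sufficiently long cake, no truthful PO mechanism satisfies even weak envy-freeness for mixed goods (weak EFM), although weak EFM and PO allocations always exist.

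We also determine how far the notion must be relaxed. As in weak EFM, forbid envy toward a bundle containing cake that the envious agent values, but allow $k$ indivisible goods to be removed from any other bundle. A truthful PO mechanism with this guarantee exists for all numbers of agents and all cake lengths if and only if $k\geq\lceil m/2\rceil$. The lower bound uses a number of agents and a cake length that are doubly exponential in $m$. The matching mechanism is group strategyproof and runs in polynomial time.
\end{abstract}

\section{Introduction}

A rule for dividing goods should be fair and efficient, and when preferences are private it should also be truthful. These requirements conflict for general additive valuations, both for indivisible goods~\cite{Amanatidis2017} and for a heterogeneous divisible good, or \emph{cake}~\cite{Bu2023}. The standard domain on which they are compatible is the one where each agent only says which goods she desires.

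On this domain, the \emph{maximum Nash welfare} (MNW) rule meets all three requirements. For a cake with piecewise uniform valuations, it is truthful, \emph{Pareto optimal} (PO) and \emph{envy-free} (EF)~\cite{Chen2013,AzizYe2014}. For indivisible goods with binary valuations, MNW with suitable tie-breaking is truthful, PO and \emph{envy-free up to one good} (EF1)~\cite{Halpern2020,Babaioff2021}.

For a mixture of the two kinds of goods, Bei et al.~\cite{Bei2021} proposed \emph{envy-freeness for mixed goods} (EFM) and a relaxation called \emph{weak EFM}. Under weak EFM, an agent applies the EF test to a bundle that contains cake she values, and the EF1 test to any other bundle. Nishimura and Sumita~\cite{NS2023} showed that the fairness of MNW survives mixing when all goods have value $0$ or $1$ and the divisible goods are homogeneous: MNW allocations then satisfy a strengthening of EFM. They also gave a proof that, for general additive valuations, MNW satisfies the weaker notion EF1M of Caragiannis et al.~\cite{Caragiannis2019}. Li et al.~\cite{Li2023} obtained truthful weak EFM mechanisms in several special cases with binary valuations, and showed that MNW itself does not give one in general.

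In this paper, we ask whether any mechanism unifies the two classical truthfulness results. We therefore take the product of their domains. An agent reports the indivisible goods and the part of the cake that she desires. One unit of length of desired cake is worth one desired indivisible good. This exchange rate is public and common to all agents, so nobody has private cardinal information.

\subsection{Our contribution}

The answer is negative, and we measure the failure exactly. We call an allocation \emph{weak EFM-$k$} if it satisfies weak EFM with ``one good'' replaced by ``at most $k$ goods''. All mechanisms in this paper are deterministic and may discard goods. We write $m$ for the number of indivisible goods.

\paragraph{(i) Lower bound}
Consider any truthful PO mechanism under which nobody envies a bundle containing cake that she values. Our main result (Theorem~\ref{thm:lower}) states that, if the number of agents and the cake length are large enough in terms of $m$, then the following happens on some profile. One agent desires all indivisible goods and obtains utility less than $1$, while another agent receives at least half of the indivisible goods. Thus weak EFM-$k$ is unattainable for every $k<\lceil m/2\rceil$. For weak EFM itself, three indivisible goods, $14$ agents and a cake of length $126$ suffice (Corollary~\ref{cor:EFM}).

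The proof shows that the cake imposes a rigid structure on the indivisible goods. Agents who share a long piece of cake must also share their gains, so each of them cares about what the others receive. On a suitable family of profiles, this forces every indivisible good to follow its own priority order over the agents. Among sufficiently many agents there is a large group on which any two of these orders agree or are opposite. In that group, two agents take everything.

\paragraph{(ii) Matching upper bound}
For every number of agents and every cake length, we give a group strategyproof, PO and weak EFM-$\lceil m/2\rceil$ mechanism that runs in polynomial time (Theorem~\ref{thm:upper}). In particular, truthfulness, PO and weak EFM are compatible for all numbers of agents and all cake lengths exactly when $m\leq2$.

\paragraph{(iii) Necessity of the assumptions}
Any two of truthfulness, PO and weak EFM are compatible on our domain. All three become compatible if weak EFM is replaced by EF1M (Proposition~\ref{prop:relax}). These facts are simple consequences of known results. They show that the jump from one good to $\lceil m/2\rceil$ goods is caused by the clause of weak EFM that concerns the cake.

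Table~\ref{tab:summary} collects the results.

\begin{table}[htbp]
\centering
\caption{Guarantees attainable for all numbers of agents and all cake lengths. The symbols $M$ and $C$ denote the indivisible goods and the cake.}
\label{tab:summary}
\begin{tabular}{l|ccl}
\toprule
Requirements & $M=\emptyset$ & $C=\emptyset$ & mixed\\
\midrule
PO & EF~\cite{Chen2013} & EF1~\cite{Caragiannis2019} & weak EFM (Proposition~\ref{prop:relax})\\
PO and truthful & EF~\cite{Chen2013} & EF1~\cite{Halpern2020,Babaioff2021} & EF1M (Proposition~\ref{prop:relax})\\
 & & & weak EFM-$k$ iff $k\geq\lceil m/2\rceil$ (Theorems~\ref{thm:lower}, \ref{thm:upper})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The closest work is that of Li et al.~\cite{Li2023}, where weak EFM is called $\mathrm{EFM}_{>0}$. They proved that truthfulness and weak EFM are incompatible for two agents, one indivisible good and one divisible good. That result does not need PO, but it relies on each agent's exchange rate between the two goods being private. On the positive side, they treated binary indivisible goods together with money. They also treated binary valuations over all goods when there are two agents or a single divisible good. Our lower bound holds with a public exchange rate, and it grows linearly in $m$.

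Kawase et al.~\cite{Kawase2023} studied the structure of MNW allocations of mixed goods under binary valuations, and proved that computing one is NP-hard. Goko et al.~\cite{Goko2022} gave a truthful envy-free mechanism for matroid rank valuations that uses subsidies. There the mechanism decides how much money to hand out, whereas our cake is fixed and must be used efficiently. See~\cite{Liu2024} for a survey of mixed fair division.

Two ideas in our proofs come from elsewhere. The alternating sum in Lemma~\ref{lem:merge} is in the spirit of the classical arguments against budget balance in mechanisms with money, such as Walker's~\cite{Walker1980}. Our mechanism divides the cake by the egalitarian rule for dichotomous preferences~\cite{BM2004,Chen2013,AzizYe2014}, started from the utilities for indivisible goods. Li et al.~\cite{Li2023} used such a water-filling step for a single divisible good.

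\section{Preliminaries}\label{sec:preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents, $M$ a set of $m$ indivisible goods, and $C=[0,L)$ the cake. We write $\mu$ for the Lebesgue measure. An \emph{allocation} $\cA=(A_1,\dots,A_n)$ consists of pairwise disjoint bundles $A_i=M_i\cup C_i$, where $M_i\subseteq M$ and $C_i$ is a Borel subset of $C$. Goods may remain unallocated.

The \emph{type} of agent $i$ is a pair $(D_i,X_i)$, where $D_i\subseteq M$ and $X_i\subseteq C$ is a finite union of intervals. She \emph{desires} the goods in $D_i$ and the points in $X_i$, and her valuation is
\[
u_i(A_j)=|M_j\cap D_i|+\mu(C_j\cap X_i).
\]
We denote her utility by $z_i=u_i(A_i)$. A \emph{profile} lists one type for each agent. An allocation is \emph{clean} if $A_i\subseteq D_i\cup X_i$ for all $i$. It is \emph{Pareto optimal} (PO) if no allocation raises some agent's utility without lowering another's.

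\begin{lemma}\label{lem:PO}
An allocation is PO if and only if every good in $\bigcup_iD_i$ and almost every point in $\bigcup_iX_i$ is held by an agent who desires it.
\end{lemma}
\begin{proof}
If the condition fails, some good or piece of positive length can be given to an agent who desires it without harming anyone. If it holds, the sum of the utilities equals $|\bigcup_iD_i|+\mu(\bigcup_iX_i)$, which is the largest possible value.
\end{proof}

Agent $i$ \emph{envies} agent $j$ if $u_i(A_i)<u_i(A_j)$.

\begin{definition}
Let $k\geq0$ be an integer. An allocation is \emph{weak EFM-$k$} if the following hold for all $i,j\in N$.
\begin{itemize}
\item[(E)] If $u_i(C_j)>0$, then $i$ does not envy $j$.
\item[(E$_k$)] If $u_i(C_j)=0$, then $u_i(A_i)\geq u_i(A_j\setminus B)$ for some $B\subseteq M_j$ with $|B|\leq k$.
\end{itemize}
\end{definition}

For $k=1$ this is weak EFM~\cite{Bei2021}, which reduces to EF when $M=\emptyset$ and to EF1 when $C=\emptyset$. The stronger notion EFM forbids envy toward $j$ whenever $C_j\neq\emptyset$. It conflicts with PO regardless of incentives~\cite{Bei2021}. On our domain, this is seen from two agents who desire the same single good and disjoint pieces of length $1/2$. The weaker notion \emph{EF1M}~\cite{Caragiannis2019,NS2023} only requires that any envy toward $j$ disappear after some good is removed from $M_j$.

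\begin{definition}
A \emph{mechanism} maps each reported profile to an allocation. It is \emph{truthful} if no agent can raise her true utility by changing her report from her true type, whatever the others report. It is \emph{group strategyproof} if no nonempty set of agents can misreport so that the true utility of every member strictly increases.
\end{definition}

A mechanism has a property of allocations if each of its outputs has that property with respect to the reported profile.

\section{The lower bound}\label{sec:lower}

Put $n_3=14$, and $n_m=(m+2)^{2^{m-1}}+1$ for every other $m\geq1$. Our main result is the following.

\begin{theorem}\label{thm:lower}
Let $m\geq1$, $n\geq n_m$ and $L\geq3mn_m$. For every truthful and PO mechanism satisfying \emph{(E)}, there is a profile at which some agent desires all indivisible goods and has utility less than $1$, while another agent receives at least $\lceil m/2\rceil$ indivisible goods. Hence no truthful and PO mechanism is weak EFM-$k$ for any $k<\lceil m/2\rceil$.
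\end{theorem}

Applying the theorem to profiles in which only three fixed indivisible goods are ever desired gives the following.

\begin{corollary}\label{cor:EFM}
If $m\geq3$, $n\geq14$ and $L\geq126$, then no mechanism is truthful, PO and weak EFM.
\end{corollary}

For the rest of this section, fix a truthful and PO mechanism satisfying (E).

We may assume that its outputs are clean. Indeed, remove from each bundle everything that its holder did not report. This preserves the utility of a truthful report, does not raise the utility of a false one, and does not raise anyone's value for another bundle. So truthfulness, PO and (E) are preserved. The conclusion of the theorem for the modified mechanism implies it for the original one. We may also assume $n=n_m$, by letting all further agents report $(\emptyset,\emptyset)$.

Let $Y_1,Y_2,Y_3$ be disjoint intervals of $C$, each of length $mn$. Cut them into \emph{cells} of length
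\[
\delta=\frac{1}{24n^2}.
\]
Every reported piece of cake below is a union of cells. At each profile, $z_i$ is the utility of agent $i$ according to her report, and $x_i=|M_i|$. If the cake reported by a set $K$ of agents is disjoint from the cake reported by the others, then cleanness and Lemma~\ref{lem:PO} give
\begin{equation}\label{eq:sum}
\sum_{i\in K}z_i=\sum_{i\in K}x_i+\mu\Bigl(\bigcup_{i\in K}X_i\Bigr).
\end{equation}

\subsection{Agents who share a long piece of cake}

We begin with three direct consequences of truthfulness.

\begin{lemma}\label{lem:truth}
Fix the reports of all agents other than $i$.
\begin{enumerate}
\item[(a)] If $\mu(X\setminus X')\leq\delta$ and $\mu(X'\setminus X)\leq\delta$, then the values of $z_i$ under the reports $(D,X)$ and $(D,X')$ differ by at most $\delta$.
\item[(b)] If $D'\subseteq D$ and $X'\subseteq X$, then $z_i$ under $(D',X')$ is at most $z_i$ under $(D,X)$.
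\item[(c)] If $i$ receives a good $g\in M$ under some report, then she receives $g$ under $(\{g\},\emptyset)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the bundle obtained under either report loses at most $\delta$ in value when evaluated by the other type. In (b), the bundle obtained under $(D',X')$ has the same value for the type $(D,X)$. In (c), the type $(\{g\},\emptyset)$ can obtain utility $1$ by some report. Each claim now follows from truthfulness.
\end{proof}

Call an agent \emph{flexible} if she reports $D_i=M$. Call a nonempty set of agents \emph{rigid} if it is a singleton, or all its members are flexible, or it contains at least $m+1$ flexible agents. Rigidity does not depend on the reported cake. The next lemma says that members of a rigid set who report nearly the same long piece have nearly the same utility.

\begin{lemma}\label{lem:equal}
Let $K$ be rigid. Suppose that $\mu(X_i)\geq mn$ and $\mu(X_j\setminus X_i)\leq\eta$ for all $i,j\in K$. Then $|z_i-z_j|\leq2\eta$ for all $i,j\in K$.
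\end{lemma}
\begin{proof}
We first show that an agent $i\in K$ envies nobody. By Lemma~\ref{lem:PO}, some agent holds a part of $X_i$ of length at least $m$. So $z_i\geq m$ by (E). A bundle $A_j$ with $u_i(C_j)=0$ is worth at most $m$ to her, and all other bundles are covered by (E).

Consequently, for $i,j\in K$, we have $z_i\geq u_i(A_j)\geq z_j-\eta$ whenever $i$ is flexible or $x_j=0$. This settles the case where all members are flexible, and a singleton is trivial. In the remaining case, some flexible $f\in K$ has $x_f=0$. Then $|z_j-z_f|\leq\eta$ for all $j\in K$.
\end{proof}

\subsection{Changing the reported cake}

The next lemma is the key step. It says that two rigid sets with a rigid union receive the same total number of indivisible goods whether or not they compete for the same cake.

\begin{lemma}\label{lem:merge}
Fix $D_1,\dots,D_n$, and let $G,H\subseteq N$ be disjoint sets such that $G$, $H$ and $G\cup H$ are rigid. Let $Y,Y'$ be two distinct intervals among $Y_1,Y_2,Y_3$. Fix the cake reported by the agents outside $G\cup H$, and suppose that it is disjoint from $Y\cup Y'$. Let all members of $G$ report $Y$. Then $\sum_{i\in G\cup H}x_i$ is the same when all members of $H$ report $Y$ as when they all report $Y'$.
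\end{lemma}
\begin{proof}
Let $r=mn/\delta$. Number the cells of $Y$ by $1,\dots,r$ and those of $Y'$ by $r+1,\dots,2r$. For $s=0,\dots,r$, let $W_s$ be the union of the cells $s+1,\dots,s+r$. Thus $W_0=Y$ and $W_r=Y'$. We use the following estimate.
\begin{quote}
$(*)$ Suppose that all members of a rigid set $K$ report $W_s$, where $s<r$, and that some of them switch to $W_{s+1}$ while all other reports stay fixed. Then $\sum_{i\in K}z_i$ changes by at most $5n^2\delta$.
\end{quote}
To see this, let the agents switch one at a time. In each step, the utility of the switching agent changes by at most $\delta$, by Lemma~\ref{lem:truth}(a). Before and after the step, every utility in $K$ is within $2\delta$ of hers, by Lemma~\ref{lem:equal}. Hence every utility in $K$ changes by at most $5\delta$. There are at most $n$ members and at most $n$ steps, which proves $(*)$.

For $s,t\in\{0,\dots,r\}$, consider the profile in which $G$ reports $W_s$ and $H$ reports $W_t$. Let $V_G(s,t)$ and $V_H(s,t)$ be the total utilities of $G$ and $H$. Let $T(s,t)$ be the number of indivisible goods held by $G\cup H$, and put $\ell(s,t)=\mu(W_s\cup W_t)$. By~\eqref{eq:sum},
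\[
T=V_G+V_H-\ell.
\]
For a function $F$ on this grid and $s,t<r$, write
\[
\Delta F(s,t)=F(s+1,t+1)-F(s+1,t)-F(s,t+1)+F(s,t).
\]
By $(*)$, a unit step in $s$ changes $V_G$ by at most $5n^2\delta$, and a unit step in $t$ changes $V_H$ by at most $5n^2\delta$. A unit step in either variable changes $\ell$ by at most $\delta$. Therefore
\[
|\Delta T|\leq|\Delta V_G|+|\Delta V_H|+|\Delta\ell|\leq10n^2\delta+10n^2\delta+2\delta<1.
\]
Since $T$ is integer-valued, $\Delta T=0$. In other words, $T(s,t+1)-T(s,t)$ does not depend on $s$.

We evaluate this difference at $s=t$. Applying $(*)$ to $K=G\cup H$ gives
\[
|T(t,t+1)-T(t,t)|\leq5n^2\delta+\delta<1.
\]
So the difference is $0$ for all $s$ and $t$, and $T(0,r)=T(0,0)$.
\end{proof}

For $\cD=(D_1,\dots,D_n)$ and $b\in N$, let $v_b(\cD)$ be the number of indivisible goods that $b$ receives when she reports $(D_b,\emptyset)$ and every other agent $i$ reports $(D_i,Y_1)$. For different agents, these numbers are defined by different profiles. Nevertheless, two of them can be realized at once.

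\begin{lemma}\label{lem:separate}
Let $a\neq b$, and suppose that $S=N\setminus\{a,b\}$ contains at least $m+1$ flexible agents under $\cD$. If $S$ reports the cake $Y_1$, agent $a$ reports $Y_2$, and agent $b$ reports $Y_3$, then $x_a=v_a(\cD)$ and $x_b=v_b(\cD)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:merge} with $G=S$ and $H=\{a\}$, the number of indivisible goods held by $S\cup\{a\}$ does not change when $a$ switches to $Y_1$. All $m$ goods are allocated in both profiles, so $x_b$ does not change either.

Now let $b$ drop the cells of $Y_3$ from her report one at a time. By~\eqref{eq:sum}, we have $x_b=z_b-\mu(X_b)$ throughout. By Lemma~\ref{lem:truth}(a), each step changes this integer by at most $2\delta<1$. Hence $x_b$ stays constant, and at the end it equals $v_b(\cD)$. The argument for $a$ is symmetric.
\end{proof}

So far, the shared pieces have been long enough to eliminate all envy. The following lemma lets us pass to a short piece.

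\begin{lemma}\label{lem:shrink}
Let $a\neq b$ be flexible. Fix the reports of the other agents, and suppose that their reported cake is disjoint from $Y_2$. Let $Z_c$ be the initial segment of $Y_2$ of length $c$. If $x_a=x_b=0$ when both report $Y_2$, then $x_a=x_b=0$ when both report $Z_{3/4}$.
\end{lemma}
\begin{proof}
Let $c$ be a multiple of $1/4$ with $3/4\leq c<mn$. Consider any profile in which each of $a,b$ reports $Z_c$ or $Z_{c+1/4}$.

Suppose that $x_a+x_b=0$. Then $b$ does not envy $a$, so $z_b\geq z_a-1/4$. Since $z_a+z_b\leq c+1/4$, we get $z_a\leq c/2+1/4$. The same bound holds for $z_b$.

Suppose instead that $x_a+x_b\geq1$. If $\mu(C_b\cap Z_c)=0$, then $z_a\geq c$ by Lemma~\ref{lem:PO}. Otherwise (E) gives $2z_a\geq u_a(A_a)+u_a(A_b)\geq c+1$. In both cases $z_a\geq c/2+3/8$, and the same bound holds for $z_b$.

By Lemma~\ref{lem:truth}(b), an agent who switches from $Z_{c+1/4}$ to $Z_c$ cannot increase her utility. Such a switch therefore preserves $x_a+x_b=0$. Starting from $Z_{mn}=Y_2$, let $a$ and $b$ shorten their reports alternately until both report $Z_{3/4}$.
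\end{proof}

\subsection{Ownership of the indivisible goods}

We next show that an agent who reports fewer indivisible goods cannot harm an agent outside her cake-sharing group.

\begin{lemma}\label{lem:monotone}
Let $a\neq b$, and let $\cD'$ arise from $\cD$ by replacing $D_a$ with a subset of it. If $N\setminus\{b\}$ contains at least $m+1$ flexible agents under $\cD'$, then $v_b(\cD')\geq v_b(\cD)$.
\end{lemma}
\begin{proof}
Consider the profiles defining $v_b(\cD)$ and $v_b(\cD')$. In both, the set $N\setminus\{b\}$ is rigid and all its members report $Y_1$. So they have equal utilities, by Lemma~\ref{lem:equal} with $\eta=0$. By~\eqref{eq:sum}, the utilities of $a$ in the two profiles are
\[
\frac{mn+m-v_b(\cD)}{n-1}\qquad\text{and}\qquad\frac{mn+m-v_b(\cD')}{n-1}.
\]
The second is at most the first by Lemma~\ref{lem:truth}(b).
\end{proof}

A \emph{population} is a set $P\subseteq N$ with $|P|\geq m+3$. In the \emph{standard profile} of $P$, the members of $P$ report $(M,Y_1)$ and all other agents report $(\emptyset,Y_1)$. We say that $b\in P$ \emph{owns} a good $g$ in $P$ if she receives $g$ when her report in this profile is replaced by $(\{g\},\emptyset)$. By Lemma~\ref{lem:truth}(c), an agent in $P$ owns every good that she can obtain by some report while the others keep their standard reports.

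\begin{lemma}\label{lem:owner}
Let $P$ be a population and $g\in M$. Exactly one agent owns $g$ in $P$. This agent also owns $g$ in every population $P'\subseteq P$ that contains her.
\end{lemma}
\begin{proof}
In the standard profile of $P$, some member of $P$ receives $g$, and so she owns it.

Suppose that two distinct agents $a,b$ own $g$. Define $\cD$ by $D_a=D_b=\{g\}$, $D_i=M$ for $i\in P\setminus\{a,b\}$, and $D_i=\emptyset$ for $i\notin P$. At least $m+1$ agents other than $a,b$ are flexible. Since $b$ owns $g$, Lemma~\ref{lem:monotone}, applied to the change of $D_a$ from $M$ to $\{g\}$, gives $v_b(\cD)\geq1$. Likewise $v_a(\cD)\geq1$. By Lemma~\ref{lem:separate}, there is a single profile in which both $a$ and $b$ receive $g$, a contradiction.

For the last claim, let the agents of $P\setminus P'$ change their reported indivisible goods from $M$ to $\emptyset$ one at a time, and apply Lemma~\ref{lem:monotone} at each step.
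\end{proof}

\begin{lemma}\label{lem:two}
There is a population in which at most two agents own goods.
\end{lemma}
\begin{proof}
For each $g\in M$, we define a linear order $\succ_g$ on $N$. Start with $P_1=N$. As long as $P_t$ is a population, let $b_t$ be the owner of $g$ in $P_t$, and put $P_{t+1}=P_t\setminus\{b_t\}$. Set $b_1\succ_gb_2\succ_g\cdots$, and place the remaining $m+2$ agents last, in any order. The $\succ_g$-first agent of a population $P$ is some $b_t$, and then $P\subseteq P_t$. By Lemma~\ref{lem:owner}, she is the unique owner of $g$ in $P$.

Suppose that $m=3$ and $n=14$. The three orders have $15$ top-five positions in total, so some agent $b$ is among the first five in two of them. Delete the at most eight agents who precede $b$ in one of these two orders. At least $6=m+3$ agents remain. In this population $b$ owns two of the three goods, so there are at most two owners.

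For the other values of $m$, we use the Erd\H{o}s--Szekeres theorem~\cite{ES1935}: given two linear orders on $q^2+1$ elements, there are $q+1$ elements on which the orders agree or are opposite. Fix $g_0\in M$, and apply the theorem successively to $\succ_{g_0}$ and each of the other $m-1$ orders. Starting from $(m+2)^{2^{m-1}}+1$ agents, we end with a set $P$ of $m+3$ agents on which every order is $\succ_{g_0}$ or its reverse. Only the $\succ_{g_0}$-first and the $\succ_{g_0}$-last agent of $P$ can own goods in $P$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P$ be the population of Lemma~\ref{lem:two}, and choose $w\in P$ who owns nothing in $P$. Let $R^*$ be the standard profile of $P$ with the report of $w$ replaced by $(M,Z_{3/4})$. Since $w$ owns nothing, she receives no indivisible good at $R^*$. Her utility is therefore at most $3/4$.

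We claim that every agent who receives an indivisible good at $R^*$ owns some good in $P$. Suppose that $b$ is a counterexample. Then $b\in P\setminus\{w\}$. Let $\cD$ list the indivisible goods reported in the standard profile of $P$. As neither $w$ nor $b$ owns anything, $v_w(\cD)=v_b(\cD)=0$. Keep $\cD$ fixed, and keep all agents other than $w,b$ at the cake $Y_1$. We obtain $x_w=x_b=0$ successively in the following profiles:
\begin{enumerate}
\item $w$ reports $Y_2$ and $b$ reports $Y_3$, by Lemma~\ref{lem:separate};
\item both report $Y_2$, by Lemma~\ref{lem:merge} with $G=\{w\}$ and $H=\{b\}$, whose union is rigid because both agents are flexible;
\item both report $Z_{3/4}$, by Lemma~\ref{lem:shrink}.
\end{enumerate}
In the last profile, $b$ has type $(M,Z_{3/4})$ and utility at most $3/4$. If she reports $(M,Y_1)$ instead, the profile becomes $R^*$. She then receives an indivisible good, which is worth $1$ to her. This contradicts truthfulness and proves the claim.

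By Lemma~\ref{lem:PO}, all $m$ indivisible goods are allocated at $R^*$. By the claim, at most two agents hold them. One of these agents holds at least $\lceil m/2\rceil$ goods. After fewer than $\lceil m/2\rceil$ goods are removed from her bundle, it is still worth at least $1$ to $w$, so $w$ still envies her.
\end{proof}

\section{The upper bound}\label{sec:upper}

The proof of Theorem~\ref{thm:lower} suggests the best possible design: give each indivisible good a fixed priority order, and use two opposite orders as evenly as possible.

\begin{theorem}\label{thm:upper}
For all $n$, $m$ and $L$, there is a group strategyproof, PO and weak EFM-$\lceil m/2\rceil$ mechanism. It runs in polynomial time when the reported intervals have rational endpoints.
\end{theorem}

We divide the cake by \emph{water-filling}. Let $(M_1,\dots,M_n)$ be a clean allocation of the indivisible goods. Cut the cake at all reported endpoints, and discard the intervals that nobody desires. For each remaining interval $I$, choose lengths $y_{iI}\geq0$ that sum to $\mu(I)$ and vanish unless $i$ desires $I$. Choose all these lengths so as to minimize
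\[
\sum_{i\in N}\Bigl(|M_i|+\sum_Iy_{iI}\Bigr)^2.
\]
Then split each $I$ into subintervals of the chosen lengths. This is a convex quadratic program, which can be solved exactly in polynomial time~\cite{KTK1980}.

\begin{lemma}\label{lem:water}
After water-filling, $u_i(C_j)>0$ implies $z_j\leq z_i$. In particular, \emph{(E)} holds.
\end{lemma}
\begin{proof}
If $u_i(C_j)>0$ and $z_j>z_i$, then moving a sufficiently short piece of $C_j\cap X_i$ from $j$ to $i$ decreases the objective. This proves the first claim. The allocation is clean, so $u_i(A_j)\leq z_j$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a partition of $M$ into sets $M^-$ and $M^+$, each of size at most $\lceil m/2\rceil$. Give each good in $M^-$ to the agent of smallest index who desires it. Give each good in $M^+$ to the agent of largest index who desires it. Discard the undesired goods, and divide the cake by water-filling.

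The output is PO by Lemma~\ref{lem:PO}, and it satisfies (E) by Lemma~\ref{lem:water}. For $i\neq j$, the set $M_j\cap D_i$ is contained in $M^+$ if $i<j$, and in $M^-$ if $i>j$. It therefore has at most $\lceil m/2\rceil$ elements. When $u_i(C_j)=0$, removing it from $A_j$ leaves a bundle that is worthless to $i$. Hence the output is weak EFM-$\lceil m/2\rceil$.

Suppose that a nonempty coalition $K$ misreports and that all its members strictly gain. Let $u_i$ be the true valuations. Let $\cA$ and $\cA'$ be the outputs for the true and the reported profile. Put $z_i=u_i(A_i)$ and $z'_i=|M'_i|+\mu(C'_i)$, and define $U=\{i\in N\mid z'_i>z_i\}$. We have $u_i(A'_i)\leq z'_i$, with equality for $i\notin K$. Thus $K\subseteq U$, and
\begin{equation}\label{eq:gain}
u_i(A'_i)>z_i\qquad\text{for all }i\in U.
\end{equation}

Take $i\in U$ and $j\notin U$, and note that $j$ reports truthfully. We claim that $u_i(A'_i\cap A_j)=0$. If $g\in M_j\cap D_i$, then $j$ has priority over $i$ for $g$. Since $j$ still reports $g$, it follows that $g\notin M'_i$. If $\mu(C'_i\cap C_j\cap X_i)>0$, then Lemma~\ref{lem:water} gives $z_j\leq z_i$ at the true profile and $z'_i\leq z'_j$ at the reported one. Hence $z'_i\leq z'_j\leq z_j\leq z_i$, contrary to $i\in U$. This proves the claim.

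Up to a null set, $\cA$ allocates everything that is truly desired by someone. By the claim, whatever a member of $U$ truly desires in her bundle under $\cA'$ is therefore held by members of $U$ under $\cA$, again up to a null set. Since $\cA$ is clean and the bundles of $\cA'$ are disjoint, we obtain $\sum_{i\in U}u_i(A'_i)\leq\sum_{i\in U}z_i$. This contradicts~\eqref{eq:gain}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give the exact threshold.

\begin{corollary}
Let $m\geq1$ and $k\geq0$. Truthful, PO and weak EFM-$k$ mechanisms exist for all $n$ and $L$ if and only if $k\geq\lceil m/2\rceil$. In particular, truthful, PO and weak EFM mechanisms exist for all $n$ and $L$ if and only if $m\leq2$.
\end{corollary}

Finally, none of the requirements in Corollary~\ref{cor:EFM} can be dropped.

\begin{proposition}\label{prop:relax}
For all $n$, $m$ and $L$, there are mechanisms that are \emph{(a)} PO and weak EFM, \emph{(b)} truthful and weak EFM, and \emph{(c)} truthful, PO and EF1M.
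\end{proposition}
\begin{proof}
Allocate the indivisible goods by MNW with lexicographic tie-breaking, discarding the undesired ones. For indivisible goods with binary valuations, this rule is truthful, PO and EF1, and its outputs are clean~\cite[Theorem~1]{Halpern2020}.

For (a), divide the cake by water-filling. Lemmas~\ref{lem:PO} and~\ref{lem:water} give PO and (E), and EF1 gives (E$_1$). For (b), discard the cake.

For (c), divide the cake separately, by the mechanism of Theorem~\ref{thm:upper} with no indivisible goods. That mechanism is truthful, PO and EF. The combination is truthful by additivity and PO by Lemma~\ref{lem:PO}. Adding the EF inequality for the cake to the EF1 inequality for the indivisible goods gives EF1M, as observed in~\cite{NS2023}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The truthful rule for indivisible goods lets an agent decide which other agent wins a good, at no cost to herself. This is harmless without a cake. With a cake, she can choose a winner who then has to leave more of the cake to her.

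\begin{example}
Consider the mechanism of Proposition~\ref{prop:relax}(a), with ties broken in favor of smaller indices. Let $M=\{g,h\}$ and $L=3$. Let agents $1,2,3$ have types $(\{g,h\},C)$, $(\{h\},\emptyset)$ and $(\{g\},C)$. Agent $1$ receives $g$ and agent $2$ receives $h$. Water-filling then gives agent $1$ utility $2$. If she reports $(\{h\},C)$, she receives $h$ and agent $3$ receives $g$. Her utility rises to $5/2$.
\end{example}

Lemma~\ref{lem:monotone} expresses the need to prevent such deviations, and Theorem~\ref{thm:lower} shows what preventing them costs.

The proof of Theorem~\ref{thm:lower} uses only unions of cells. It therefore also applies to finitely many homogeneous divisible goods, each worth $0$ or $\delta$ to each agent. It extends to every larger domain as well, for instance to matroid rank valuations over the indivisible goods together with a piecewise uniform cake. It does need $\delta$ to be small. In particular, it does not cover the binary linear model of~\cite{NS2023,Li2023}, in which a desired divisible good is worth exactly as much as an indivisible one.

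Two questions remain. First, our bound is exact as a function of $m$, but the proof uses many agents and a long cake. What is the best $k$ for a given number of agents or a given cake length? Second, Lemma~\ref{lem:merge} relies on the integrality of the number of goods, and so does not apply to expected allocations. Can a mechanism that is truthful in expectation guarantee weak EFM and PO ex post?

\end{document}
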